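# A Polynomial Time Approximation Scheme for Line Planning on a Path with Quasi-Polynomially Bounded Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a $(1+\varepsilon)$-approximation algorithm for minimum cost line planning when the network is a path. For fixed $\varepsilon$, it runs in polynomial time if the largest frequency is at most quasi-polynomial in the size of the instance, and in quasi-polynomial time otherwise. Under the same bound on the sizes, we obtain polynomial time approximation schemes for unsplittable flow cover on a path and for general caching. The best previous polynomial time ratio for these two problems was 4. The algorithm optimizes over a *nested configuration model*, in which configurations belong to the intervals of a hierarchy.

**Keywords and phrases** line planning, unsplittable flow cover, approximation scheme

## 1 Introduction

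A public transport operator has to decide which lines to run and how often. In the cost-oriented version of this problem, every edge of the network needs a prescribed number of trips, and the cheapest way to provide them is sought.

Cost models go back to Claessens, van Dijk, and Zwaneveld [7]; Schöbel [14] surveys the area. Borndörfer, Hoppmann, and Karbstein [4] strengthen the standard integer program by choosing a frequency configuration for each edge. This improves the bounds in computations, but comes without an approximation guarantee. Torres et al. [15] study the problem on paths and trees, motivated by the Quito trolleybus corridor.

If the network is a path and each line has a single permitted frequency, the problem is known as *unsplittable flow cover* (UFP-cover). It contains offline general caching [2] and is strongly NP-hard [6]. Bar-Noy et al. [2] give a 4-approximation; see also [5]. Fielbaum, Morales, and Verschae [9] obtain $4+\varepsilon$ for nonlinear costs, that is, for several frequencies per line. Höhn, Mestre, and Wiese [13] give a quasi-polynomial time approximation scheme for UFP-cover with quasi-polynomially bounded data. Better polynomial time results are known for special costs with relaxed demands [8], and for at most two sizes per edge [16]. The packing version has a polynomial time approximation scheme (PTAS) by Grandoni, Mömke, and Wiese [11]. It does not transfer, because passing to the complement does not preserve approximation ratios.

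We prove that the model of [4] has a PTAS on paths whenever the frequencies are quasi-polynomially bounded (Theorem 16). This includes frequencies encoded in unary. Costs may depend on line and frequency in any way. For exponentially large frequencies our running time is only quasi-polynomial.

There are two main ideas. First, any family of intervals can be made to fit a hierarchy of constant degree, up to a small relative error on every edge, by cuts of small total cost. Second, a configuration may *borrow* a set of lines that has a short description. The error then affects only the difference between the solution and these sets, and a cheap reserve absorbs it.

Several ingredients are known. Grouping by size and cost and adding the longest unused intervals comes from [13], and hierarchies defined by levels of slack come from [12]. We also use Baker's shifting argument [1], the enumeration of rounded sequences along a tree as in [3], the local ratio argument of [2], and the rounding method of Frieze and Clarke [10].

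## 2 Problem Description

The network is a path with edge set $E$. Its subpaths, viewed as sets of edges, are called *intervals*. We are given a set $\mathcal L$ of lines, each running on an interval, and integer frequencies $0<f_1<\dots<f_k$. Running line $l$ at frequency $f$ costs $c_{l,f}\in\mathbb Q_{\ge0}\cup\{\infty\}$, and edge $e$ has an integer demand $F(e)$.

A *line plan* runs each line at one frequency or not at all. It is *feasible* if the frequencies on each edge $e$ sum to at least $F(e)$. Let OPT be the minimum cost of a feasible line plan. The cases $\mathrm{OPT}\in\{0,\infty\}$ are trivial and excluded.

We append an edge of demand zero that lies on no line. Fix $\varepsilon$ with $1/\varepsilon\in\mathbb N$. Let $n\ge\max\{|E|,k|\mathcal L|\}$ be sufficiently large in terms of $\varepsilon$, and put $\lambda=\log(4nf_k)$. Logarithms are binary. Hidden constants may depend on $\varepsilon$, except in $O(\varepsilon)$ and in Section 3.2.

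### 2.1 Standard Model

We guess the largest cost used by an optimal plan, delete all dearer options, and scale this cost to $n/\varepsilon$. Then $n\le\varepsilon\,\mathrm{OPT}$. We round every cost up to a power $(1+\varepsilon)^j$ with $j\ge0$, which loses a factor $1+O(\varepsilon)$. After deleting dominated options, the options of each line increase strictly in frequency and cost.

Each option now becomes a *task* $i$ on the interval of its line. Its cost $c_i$ is the cost of the option. Its *size* $p_i$ is the gain in frequency over the preceding option, or over zero for the first option. We write $c(T)$ and $p(T)$ for sums. A set $T$ of tasks is a *cover* if its total size on each edge $e$ is at least $F(e)$.

Divide the exponents $j$ into consecutive blocks of length $b=\varepsilon^{-2}$. The tasks of one line with exponents in one block form a *chain*. Let $\hat c(T)$ be the sum, over all chains meeting $T$, of the largest cost of a task of $T$ in the chain. Then $\hat c$ is subadditive, and $\hat c(T)\le c(T)\le b\,\hat c(T)$.

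▶ **Lemma 1.** *Every cover $T$ yields a feasible line plan of cost at most $\hat c(T)$. For one of the $b$ offsets of the blocks, there is a cover $S^*$ with $\hat c(S^*)\le(1+O(\varepsilon))\mathrm{OPT}$.*

**Proof.** For the first claim, run each line at its highest option in $T$. For the second, let $S^*$ contain all tasks up to the options of an optimal plan. Consider a line whose option has exponent $a$. Under a random offset, each $j<a$ ends a block with probability $1/b$. The lower chains of this line therefore have expected cost at most $\frac1b\sum_{j<a}(1+\varepsilon)^j\le\varepsilon(1+\varepsilon)^a$. ◀

The algorithm tries all guesses and offsets, so we fix correct ones.

### 2.2 Budgets and Cores

Arrange the edges in a balanced binary search tree. The *anchor* of a task or chain is the highest edge of its line. The anchors of the tasks on $e$ are among the at most $\lambda$ ancestors of $e$, including $e$ itself.

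The *type* $\theta$ of a chain is the list of the pairs $(c_i,\lfloor\log p_i\rfloor)$ of its tasks. Let $c_\theta$ be the largest cost in this list. There are $\Theta=\lambda^{O(1)}$ types.

▶ **Definition 2.** A *budget* $\beta$ assigns to each edge a power of two in $[1,n^3]$ and does not increase from the root towards the leaves. For each anchor $a$ and type $\theta$, put
$$h=h(a,\theta)=\Big\lfloor\frac{\beta(a)}{4b\,\Theta\,c_\theta}\Big\rfloor .$$
Sort the chains of this anchor and type by their reach to the right, farthest first. Divide them into consecutive groups of $h+1$, the last possibly smaller. Shorten each chain on the right to the smallest reach in its group. Do the same, independently, on the left. The remaining interval is the *core* $I_i$ of every task $i$ of the chain.

The *reduced demand* $F_\beta(e)$ is $F(e)$ minus the total size of all tasks whose line contains $e$ but whose core does not.

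For each anchor and type, at most $h$ chains lose a given edge, since they all belong to one group.

The values of $\beta$ on the ancestors of $e$ form the *budget sequence* of $e$. It determines $F_\beta(e)$ and the cores of all tasks on $e$. It is monotone, has length $O(\log n)$, and takes its values in a set of size $O(\log n)$. Hence there are only $n^{O(1)}$ budget sequences.

### 2.3 Nested Configuration Model

Let an interval $J_0$ be partitioned into intervals called *atoms*. A *hierarchy* is a laminar family of intervals, called *cells*, that are unions of atoms and include $J_0$ and all atoms. It is a tree under inclusion. Cells other than atoms are *inner* cells, and the *degree* is the largest number of children of a cell.

Two intervals *overlap* if they meet and neither contains the other. The *home* of an interval $I\subseteq J_0$ is the smallest cell containing it. The *fringe* of $I$ is the union of the inner cells that it overlaps.

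▶ **Definition 3.** A *nested plan* consists of a budget $\beta$, a hierarchy on $E$ whose atoms are the edges, and a *configuration* $(T_J,B_J)$ for each cell $J$. The tasks in $T_J$ are *bought* at $J$, the tasks in $B_J$ are *borrowed*, and $B_E=\emptyset$. The *supply* is defined by $s(E)=0$ and, for each child $J'$ of $J$, by
$$s(J')=s(J)+p\big(\{i\in T_J\cup B_J: J'\subseteq I_i,\ J\not\subseteq I_i\}\big)-p\big(B_{J'}\setminus(T_J\cup B_J)\big).\tag{1}$$
The plan is *feasible* if $s(\{e\})\ge F_\beta(e)$ for all $e$. Its cost is $\sum_J\hat c(T_J)+\sum_e\beta(e)$.

We say that the tasks in the first set of (1) are *credited* and those in the second are *charged*.

▶ **Example 4.** Let $J=\{e_1,e_2,e_3\}$ have children $\{e_1\}$ and $J'=\{e_2,e_3\}$, and let $i\notin B_J$ have core $\{e_1,e_2\}$. Buying $i$ at $J$ contributes $(p_i,0,0)$ to the three edges. If $J'$ also borrows $i$, the contribution is $(p_i,p_i,0)$ at no further cost. If $J'$ borrows $i$ and it is not bought, the contribution is $(0,0,-p_i)$.

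Let $I\subseteq I_i$ be an interval. To *buy $i$ for $I$* means to buy it at the smallest cell that contains $I$ and is not contained in $I_i$. Then $i$ is credited to every edge of $I$ outside the fringe of $I$. This cell is the same for all tasks of a chain.

Borrowed sets will be restricted to a small family. It depends on a constant $\alpha$ and on a power of two $N$ with $\lambda\le N\le\lambda^{O(1)}$, both determined in Section 3. The *efficiency* of task $i$ is $p_i/c_i$.

▶ **Definition 5.** Choose intervals $X\subseteq J_0$, a budget sequence for an edge of $X$, and a power of two $\Gamma\in[1,n^3]$. Put $u=\Gamma/N^5$. The ground set consists of the tasks whose core contains $X$ but not $J_0$.

- A *basic set* is obtained by restricting cost, size, and efficiency to ranges bounded by powers of two, and then truncating at most twice. A *truncation* sorts the current set by the reach of the cores to the left or to the right, farthest first, and keeps the longest initial segment of cost at most $xu$. Here $x\in\{0,\dots,N^5\}$, and ties are broken by index.
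- A *local set* is given by an expression in $\cup,\cap,\setminus$ whose operands are at most $\alpha\log^3N$ basic sets and at most $\alpha$ singletons.

A set is *admissible* if it is a union of at most two sets $\{i\in Z: I\subseteq I_i,\ J\not\subseteq I_i\}$, where $I,J$ are intervals and $Z$ is local. The two sets may use different choices above.

Only $O(\lambda)$ powers of two matter as range bounds, so each choice gives $N^{O(1)}$ basic sets. The admissible sets can therefore be enumerated, and their number is at most
$$n^{O(1)}\,2^{O(\log^4N)}\le n^{O(1)}\,2^{O((\log\log 4f_k)^4)}.\tag{2}$$

## 3 Comparison of the Models

Every feasible nested plan can be turned into a cover.

▶ **Lemma 6.** *From a feasible nested plan of cost $y$ one can compute in polynomial time a cover $T'$ with $\hat c(T')\le y$.*

**Proof.** Let $T=\bigcup_JT_J$. On the way from the root to an edge $e$, each task is credited at most once, and only if its core contains $e$. A credited task outside $T$ was charged when it was first borrowed. Hence the cores of $T$ cover $F_\beta$.

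Consider an anchor $a$, a type $\theta$, and a position in this type. The corresponding tasks have sizes within a factor of two. For each direction, add the $2h$ farthest-reaching ones outside $T$, or all of them if there are fewer. All additions together cost at most $\sum_a\beta(a)$.

At most $h$ of these tasks were deducted from $F(e)$. Those in $T$ are present on $e$. Those outside $T$ have either all been added, or $2h$ added tasks run on $e$ and have at least their total size. So the enlarged set covers $F$. ◀

The converse holds up to a small loss, even for restricted plans.

▶ **Theorem 7.** *There is a feasible nested plan of cost $(1+O(\varepsilon))\mathrm{OPT}$ whose borrowed sets are admissible and whose degree is bounded by a constant $d$ that depends only on $\varepsilon$.*

The proof occupies the rest of this section. We first reach degree $N$ without borrowing. We then replace the step from each cell to its children by a hierarchy of constant degree.

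### 3.1 Plans without Borrowing

▶ **Proposition 8.** *There is a feasible nested plan of cost $(1+O(\varepsilon))\mathrm{OPT}$ and degree at most $N=\lambda^{O(1)}$ in which nothing is borrowed.*

**Proof.** Let $S^*_a$ consist of the tasks of $S^*$ anchored in the subtree of $a$. Let $\beta(a)$ be the least power of two that is at least $\max\{1,\varepsilon\hat c(S_a^*)/\lambda\}$. This is a budget, and $\sum_a\beta(a)\le n+2\varepsilon\hat c(S^*)$. The cores of $S^*$ cover $F_\beta$.

*Reducing the number of endpoints.* Fix $a$ and $\theta$, and let $m$ chains of this anchor and type meet $S^*$. Each contributes at least $(1+\varepsilon)^{-b}c_\theta$ to $\hat c(S^*_a)$. Thus $m\le(h+1)\lambda^{O(1)}$.

In the order by reach to the right, call the first $m+2h$ chains the *front*. Take the first $2h$ chains that avoid $S^*$, or all if there are fewer, as a reserve. They lie in the front, and we use all their tasks from $a$ to the right end of the core. Divide the chains outside the front that meet $S^*$ into consecutive groups of $h+1$. Use each only up to the smallest right end of a core in its group.

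An edge loses at most $h$ chains in this way. If it loses any, it lies in the cores of $2h$ reserve chains, which make up for the loss. Proceed likewise on the left.

Every selected chain now has a *used interval* inside its core, and these intervals cover $F_\beta$. The reserves cost at most $\sum_a\beta(a)$. The used intervals of one anchor have $\lambda^{O(1)}$ distinct endpoints. The same therefore holds for the used intervals through any one vertex.

*Building the hierarchy.* Let $Q_0$ consist of the two ends of the path. Obtain $Q_{g+1}$ from $Q_g$ by adding the endpoints of all used intervals with a vertex of $Q_g$ in their interior. Also add one vertex inside each segment of $Q_g$ that has at least two edges. Each segment is thereby divided into $\lambda^{O(1)}$ segments.

The *generation* of a used interval with at least two edges is the first $g$ for which it has a vertex of $Q_g$ in its interior. Choose a residue $r$ modulo $1/\varepsilon$ whose generations carry at most an $\varepsilon$-fraction of the cost of the selected chains. The cells are $E$ and the segments of all $Q_g$ with $g\equiv r$. The degree is $\lambda^{O(1)}$.

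An interval of generation $g$ lies in a segment of $Q_{g-1}$ and has its endpoints in $Q_{g+1}$. If $g\not\equiv r$, it overlaps no cell. If $g\equiv r$, cut it at its first and last interior vertex in $Q_g$. The at most three pieces overlap no cell. Now buy the selected tasks of each chain for its used interval, or for each of its pieces. ◀

### 3.2 Cutting Intervals

In this subsection, $J_0$ is any interval partitioned into atoms.

Let $\tau$ assign a positive number to each atom. Fix integers $L,q\ge2$ and $r\in\{1,\dots,q\}$, and put $M=L^q$. The *levels* are the numbers $L^{r+jq}$, $j\in\mathbb Z$. For a level $t$, a *$t$-component* is a maximal interval of atoms with $\tau\ge t$. The components and the atoms form the *level hierarchy*.

The level $t(Y)$ of an inner cell $Y$ is the largest $t$ for which $Y$ is a $t$-component. Its children are the $Mt(Y)$-components in $Y$ and the remaining atoms. For an interval $I$, let $\sigma(I)$ be the minimum of $\tau$ over the atoms it meets. Call $I$ *critical* if $t/L\le\sigma(I)<t$ for some level $t$. The definitions give the following facts.

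- **(L1)** Each end of a child of $Y$, unless it is an end of $J_0$, touches an atom with $\tau<Mt(Y)$.
- **(L2)** The inner cells containing an atom $X$ have distinct levels, each at most $\tau_X$. These levels sum to at most $2\tau_X$.
- **(L3)** An interval that meets $Y$ and has $\sigma<t(Y)/L$ meets one of two fixed atoms with $\tau<t(Y)/L$, namely the nearest one on either side of $Y$.
- **(L4)** Each interval is critical for exactly one value of $r$.

Now consider a family of intervals in $J_0$ with sizes and costs. They need not be unions of atoms. The *load* $\Lambda(X)$ is the total size of the intervals meeting the atom $X$. We may cut intervals at boundaries between atoms, and each piece inherits the full size and cost.

Given a hierarchy, let $\operatorname{err}(X)$ be the total size of the pieces whose fringe contains $X$. A hierarchy with a cutting is *$\rho$-good* if the cutting multiplies the total cost by at most $\rho$, and $\operatorname{err}(X)\le(\rho-1)\Lambda(X)$ for all $X$.

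▶ **Proposition 9.** *For every $\delta>0$ there is a $d$ such that every family of intervals has a $(1+\delta)$-good hierarchy of degree at most $d$.*

**Proof.** *Refinement.* Suppose a hierarchy and a cutting are given. For an inner cell $J$, the pieces with home $J$ form a new instance whose atoms are the children of $J$. Denote its load by $\Lambda_J$. Choose a hierarchy and a cutting for each such instance, with error $\operatorname{err}_J$, and insert them. Write $X_J$ for the child of $J$ containing $X$, and $\operatorname{err}'$ for the resulting error. Then
$$\sum_{J\supsetneq X}\Lambda_J(X_J)\le\Lambda(X)+\operatorname{err}(X),\qquad \operatorname{err}'(X)\le\operatorname{err}(X)+\sum_{J\supsetneq X}\operatorname{err}_J(X_J).\tag{3}$$

For the first inequality, a piece with home $J$ that meets $X_J$ either meets $X$ or has $X$ in its fringe.

For the second, let a new piece $I'$, cut from a piece $I$ with home $J$, overlap an inner cell containing $X$. If this cell was inserted for $J$, then $I'$ is counted in $\operatorname{err}_J(X_J)$. Otherwise the cell lies in $X_J$. Then $I$ overlaps $X_J$ and is counted in $\operatorname{err}(X)$, and $I'$ is the only piece of $I$ that meets $X_J$.

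By (3), refining a $\rho$-good hierarchy by $\rho'$-good ones gives a $\rho\rho'$-good hierarchy. It therefore suffices to prove the following claim.

> For sufficiently large $m$, every instance with at most $m$ atoms has a $(1+O(1/q))$-good hierarchy of degree at most $m^{3/4}$, where $q=\lceil\sqrt{\log m}\rceil$.

Indeed, apply the claim repeatedly until the degree is at most $d$. The terms $1/\sqrt{\log m}$ grow geometrically, so the product of all factors is $1+O(1/\sqrt{\log d})$.

We may assume that all loads are positive. Otherwise we treat the stretches between atoms of load zero separately and join the results by a binary tree.

*Step 1: levels.* Take the level hierarchy for $\tau=\Lambda$ and $L=q$. By (L4), choose $r$ so that the critical intervals carry at most a $1/q$-fraction of the cost. Cut each interval with $t/L\le\sigma<t$ where it enters a $t$-component that it overlaps. This makes at most two cuts per critical interval.

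If a piece now overlaps an inner cell $Y$, its original interval has $\sigma<t(Y)/L$ and has not been cut inside $Y$. By (L3), such pieces have total size at most $2t(Y)/L$. By (L2), the hierarchy is $(1+4/q)$-good.

*Step 2: blocks.* Consider the instance of an inner cell $Y$ of level $t$. By (L1), the pieces passing through any boundary between two children have total size less than $Mt$. Let $\mathcal P_0$ divide the children into at most $\lceil\sqrt m\rceil$ blocks of at most $\lceil\sqrt m\rceil$ consecutive children.

We refine $\mathcal P_g$ to $\mathcal P_{g+1}$ block by block. For a vertex $x$ of a block, let $w(x)$ be the total size of the pieces that pass through the left end of the block and reach $x$. This function is nonincreasing and less than $Mt$. There are $O(q^3)$ thresholds $(t/q)(1+1/q)^j$, $j\ge0$, below $Mt$. Whenever $w$ falls below a threshold along a child, make this child a block of its own. Do the same for the pieces arriving from the right. The stretches in between are the other new blocks.

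If such a stretch runs from $x$ to $y$, then $w(x)-w(y)\le\max\{t,w(y)\}/q$. Moreover, $w(y)\le\Lambda_Y(Y')$ for each child $Y'$ in the stretch. Hence the pieces that meet two blocks of $\mathcal P_g$ and overlap the stretch have total size at most
$$2\big(t+\Lambda_Y(Y')\big)/q.\tag{4}$$

For some $g\in\{1,\dots,q\}$, the pieces that meet two blocks of $\mathcal P_g$ but only one of $\mathcal P_{g-1}$ carry at most a $1/q$-fraction of the cost. Cut them at their first and last interior boundary of $\mathcal P_g$, so that they overlap no block. Insert the blocks of $\mathcal P_g$ between $Y$ and its children.

The degree is now at most $\lceil\sqrt m\rceil\,O(q^3)^q\le m^{3/4}$. The cost grows by a factor of at most $1+2/q$, and $\operatorname{err}_Y(Y')$ is bounded by (4). Summing over $Y$ with (3) and (L2) gives total error $O(\Lambda(X)/q)$. This proves the claim. ◀

### 3.3 Reference Sets and Reserves

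We fix the constants $K=q=400\varepsilon^{-3}$, the least power of two $L\ge100K$, and $M=L^q$.

Let $J_0$ be an inner cell of the plan in Proposition 8. Its at most $N$ children are now the atoms. Let $U$ consist of the tasks whose core contains an atom but does not contain $J_0$. The *span* of $i\in U$ is the union of the atoms in its core. For $Z\subseteq U$, let $Z(I)$ be the set of tasks of $Z$ whose span contains $I$, and put
$$p^t(Z)=\sum_{i\in Z}\min\{p_i,t\}.$$

The next lemma follows from the local ratio argument of Bar-Noy et al. [2], which we recall.

▶ **Lemma 10.** *Let $H\subseteq U$ and $d_X\ge0$ satisfy $p^{d_X}(H(X))\ge Kd_X$ for all atoms $X$. Then some $R\subseteq H$ satisfies $p(R(X))\ge d_X$ for all $X$ and $c(R)\le4c(H)/(K-1)$.*

**Proof.** We show by downward induction on $Z\subseteq H$ that, for any nonnegative costs, $Z$ can be completed to a feasible set at cost at most $4c(H\setminus Z)/(K-1)$.

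Let $X$ have the largest residual demand $z=d_X-p(Z(X))$, and assume $z>0$. Put $w_i=\min\{p_i,z\}$ on $(H\setminus Z)(X)$ and $w_i=0$ elsewhere. Since $\min\{p_i,z\}\ge(z/d_X)\min\{p_i,d_X\}$, we have $w(H\setminus Z)\ge(K-1)z$.

Write $c=c'+\mu w$ with $\mu\ge0$, $c'\ge0$, and $c'_j=0$ for some $j$ with $w_j>0$. Apply induction to $Z\cup\{j\}$ and $c'$. Add $j$ to the result and thin it out to a minimal completion $R$ of $Z$. It remains to show that $w(R)\le4z$.

Each task of $R(X)$ is indispensable at some atom. Consider those for which this atom is at or to the left of $X$. They all span the rightmost such atom. Without the task that is indispensable there, their total size is less than $z$. So their weight is at most $2z$. The other side is symmetric. ◀

Let $S=T_{J_0}\cap U$, and assume $S\neq\emptyset$. Put $C=c(S)$, choose a power of two $\Gamma\in[22C,44C)$, and set $u=\Gamma/N^5$.

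A task is *cheap* if $c_i<u$ and *dear* otherwise. The cheap tasks form one *cost group*, and the dear tasks are grouped by $\lfloor\log c_i\rfloor$. A *class* consists of the tasks of one cost group with the same $\lfloor\log(p_i/c_i)\rfloor$. Only $O(\log N)$ cost groups and at most $N^2$ classes meet $S$.

Arrange the atoms in a balanced binary search tree, and call the highest atom of a span its *pivot*. Let $U_{a,\kappa}$ be the set of tasks with pivot $a$ and class $\kappa$.

**The reference set.** Consider a pair $(a,\kappa)$ with $\gamma=c(S\cap U_{a,\kappa})>0$. An interval $I$ of atoms is *rich* if the tasks of class $\kappa$ in $U(I)$ cost at least $15C$. It is *scarce* if

1. $c(U_{a,\kappa}(I))\le2\gamma$, and
2. $I$ is not contained in the union of two rich intervals.

In each direction, take the shortest scarce interval $I$ starting with $a$, if there is one. The *reference set* $A$ is the union of the resulting sets $U_{a,\kappa}(I)$ over all pairs. Thus $c(A)\le4C$.

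**Substitutes.** For each pair and direction, let $I^-$ be the shortest scarce interval without its last atom. If there is no scarce interval, let $I^-$ run from $a$ to the end of $J_0$. The two intervals $I^-$ together contain the spans of all tasks in $(S\cap U_{a,\kappa})\setminus A$.

A nonempty $I^-$ is not scarce. If it violates condition 1, choose a minimal subset of $U_{a,\kappa}(I^-)\setminus S$ of cost at least $\gamma$. Make these choices first, for all pairs.

Each remaining nonempty $I^-$ lies in the union of two rich intervals. For each of these, choose a minimal set of cost at least $\gamma$ among the tasks of class $\kappa$ that span it, avoiding $S$ and all earlier choices. Every minimal set costs at most $3\gamma+u$, so all choices together cost at most $12C+4N^3u\le13C$. Richness therefore guarantees that the choice is possible.

We call the chosen tasks *substitutes*. Different pairs have disjoint sets of substitutes.

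**Partners.** Go through the dear tasks $i\in S$ and both directions. The candidates for $i$ are the tasks of $U\setminus S$ in its cost group that span its pivot, have size at least $2^{\lfloor\log p_i\rfloor}$, and are not yet partners. If there is a candidate, one that reaches farthest in the given direction becomes a *partner* of $i$. The partners cost at most $4C$.

**Reserves.** Let $H$ consist of $A\setminus S$, the substitutes, and the partners. Then $H\cap S=\emptyset$ and $c(H)\le21C$.

Let $\tau'_X$ be the largest $t\ge0$ with $p^t(H(X))\ge Kt$. Let $R'$ be the set given by Lemma 10 for the demands $\tau'_X$.

Let $\tau''_X$ be the largest total size of a set of cheap tasks in $U(X)\setminus S$ of cost at most $2u$. Let $R''$ be the union of one maximizing set for each atom. Put
$$S^+=S\cup R',\qquad D=S^+\triangle A,\qquad \tau_X=\max\{\tau'_X,\tau''_X,\tfrac12\}.$$
We have $c(R')\le84C/(K-1)$, $c(R'')\le2Nu$, $c(S^+\cup A)\le22C\le\Gamma$, and
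$$p\big((S^+\cup R'')(X)\big)\ge p(S(X))+\max\{\tau'_X,\tau''_X\}.\tag{5}$$

▶ **Lemma 11.** *For $t\ge\tau_X$ we have $p^t(H(X))\le Kt$ and $p^t(D(X))\le9Kt$.*

**Proof.** The first inequality follows from the definition of $\tau'_X$ and continuity. Since $D\subseteq H\cup(S\setminus A)$, it remains to show $p^t((S\setminus A)(X))\le8p^t(H(X))$.

If a task of $(S\cap U_{a,\kappa})\setminus A$ spans $X$, then so do substitutes for $(a,\kappa)$ of total cost at least $\gamma$. In a dear class, their number is at least $|S\cap U_{a,\kappa}|/2$, and sizes differ by a factor of at most four. In a cheap class, their total size is at least $p(S\cap U_{a,\kappa})/2$, and each has size at most $\tau''_X\le t$. Summing over the pairs proves the claim. ◀

At a level $t$, we want to borrow the large tasks of $S^+$ and the small tasks of $A$. For a power of two $t$, define
$$W_t=\Big\{i\in S^+: p_i\ge\frac tL\Big\}\cup\Big\{i\in A: p_i<\frac tL,\ \frac{p_i}{c_i}\ge\frac{t}{L\Gamma}\Big\}.$$

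▶ **Lemma 12.** *Let $\alpha$ be sufficiently large. If $\tau_X<Mt$, then some local set $Z\subseteq U(X)$ satisfies $c(Z\triangle W_t(X))=O(u\log^3N)$.*

**Proof.** A truncation reproduces any initial segment of cost at most $\Gamma$ up to additional tasks of total cost less than $u$. On dear tasks it is therefore exact. All tasks of $W_t$ have efficiency at least $t/(L\Gamma)$. We describe them in three parts.

*(a) Efficiency in $[t/(L\Gamma),Mt/u)$.* In this range, $W_t(X)$ and $A(X)$ differ only in tasks of $D(X)$ of size at least $t/L$. By Lemma 11 there are at most $9KML$ of these, and we list them as singletons.

The range contains $O(\log^2N)$ classes that meet $S$, and $X$ has $O(\log N)$ ancestors. So this part of $A(X)$ is a union of $O(\log^3N)$ sets $U_{a,\kappa}(I)\cap U(X)$, where $I$ is scarce and $a$ is an ancestor of $X$.

Let $X_1$ and $X_2$ be the first and last atom of $I\cup X$. By condition 2, one of the intervals from $X_1$ to $X$ and from $X$ to $X_2$ is not rich. The tasks of class $\kappa$ that span it form an initial segment of that class in $U(X)$, of cost less than $15C$. One truncation gives a superset of this segment of cost at most $\Gamma$.

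Within this superset, the desired set is defined by four conditions. A task must reach $X_1$ and $X_2$, and it must span neither of the atoms adjacent to the subtree of $a$. Each condition defines an initial segment or its complement. Four basic sets thus describe the desired set up to cost $4u$.

*(b) Cheap tasks of efficiency at least $Mt/u$.* We take all such tasks of $U(X)$. Those outside $S$ cost less than $u$ in total. Otherwise a subset of cost in $[u,2u]$ would have size at least $Mt>\tau''_X$.

Those in $S\setminus W_t$ belong to $D(X)$ and have sizes below $t/L$. By Lemma 11, their total size is at most $9KMt$, so they cost at most $9Ku$.

*(c) Dear tasks of efficiency at least $Mt/u$.* These have size at least $Mt$. It therefore suffices to describe the dear tasks of $S^+(X)$ of size at least $t/L$, and to intersect with the efficiency range.

Consider an ancestor $a$ of $X$ and a dear cost group that meets $S$. Let $2^j\ge t/L$ be the least power of two such that all tasks of the group that span $a$ and $X$ and have size at least $2^j$ belong to $S\cup H$. These tasks cost at most $\Gamma$ and form a basic set. Let $Z_0$ be the union of these $O(\log^2N)$ sets.

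Suppose that a dear task $i\in S(X)$ with $p_i\ge t/L$ is not in $Z_0$. Then some task outside $S\cup H$ spans $X$ and was a candidate for $i$. So the partner of $i$ in the direction of $X$ spans $X$, and its size is at least $t/L$.

Thus every task on which $Z_0$ errs is a task of $H(X)$ of size at least $t/L$, or has such a task as its partner. By Lemma 11 there are at most $2KML$ errors. We list them as singletons. ◀

### 3.4 Plans of Constant Degree

▶ **Proposition 13.** *There are a hierarchy of constant degree on the atoms of $J_0$ and configurations with the following properties. All borrowed sets are admissible, and those of $J_0$ and of the atoms are empty. The purchases cost at most $(1+\varepsilon)\hat c(S)$. For every atom $X$,*
$$s(X)-s(J_0)\ge p(S(X)).$$

**Proof.** If $S=\emptyset$, any binary hierarchy with empty configurations will do. Otherwise we use the objects of Section 3.3. Let $\sigma_i$ be the minimum of $\tau$ on the span of $i$.

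*The hierarchy.* Take the level hierarchy of $\tau$. By (L4), choose $r$ so that the tasks of $D$ with critical span cost at most $c(D)/q$.

For an inner cell $Y$ of level $t$, let $D_Y$ consist of the tasks $i\in D$ whose span meets $Y$ without containing it and that satisfy
$$p_i<t/L,\qquad t/L\le\sigma_i<Mt.$$
Each task lies in at most three sets $D_Y$: one with $t\le\sigma_i$ and two with $t>\sigma_i$.

Intersect the spans of $D_Y$ with $Y$, and regard the children of $Y$ as atoms. The load of each child is at most $18KMt$. This follows from Lemma 11, applied to the child itself if it has $\tau<Mt$, and to its two neighboring atoms otherwise.

Apply Proposition 9 with $\delta=1/(72KM)$ and insert the resulting cells, giving them level $t$. Then
$$\operatorname{err}_Y\le t(Y)/4.\tag{6}$$
The final hierarchy has constant degree, and levels do not decrease towards the atoms.

*Ideal borrowed sets.* For an inner cell $J$ of level $t$, let $B_J$ consist, for the moment, of the tasks of $W_t$ whose span overlaps $J$. Atoms borrow nothing.

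The cells that a span overlaps form at most two descending paths, each starting at a child of its home. A task of $S^+$ belongs to $W_t$ for all levels up to some bound. A task of $A\setminus S^+$ belongs to $W_t$ for a consecutive range of levels.

*Purchases.* Buy every task of $S^+$ for its span. By the preceding observations, it is never charged. A task of $A\setminus S^+$ is charged at most once on each of its two paths.

Call $i\in D$ *exceptional* if its span is critical or if it was cut in some $D_Y$. Buy an exceptional task of $S^+\setminus A$ also for each of its pieces, in every $D_Y$ containing it. Buy an exceptional task of $A\setminus S^+$ at the parents of the at most two cells where it would be charged. This removes its charges.

*Supply.* Fix an atom $X$. Say that a task *fails* if its contribution to $s(X)-s(J_0)$ is less than its contribution to $p(S^+(X))$. The shortfall of a failing task $i$ is at most $p_i$.

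The span of a failing task overlaps a cell containing $X$. Let $J$ be the smallest such cell, $t$ its level, and $Y\supseteq J$ the $t$-component. A failing task of $S^+$ spans $X$ and is not in $W_t$, since otherwise it would be credited when passing from $J$ to its child containing $X$. A failing task of $A\setminus S^+$ is borrowed at some level at most $t$. In particular, every failing task of $D$ has $p_i<t/L$. There are three cases.

1. *$i\in S^+\cap A$.* Since $i\notin W_t$, its efficiency is less than $\tau_X/(L\Gamma)$. Such tasks have total size at most $\tau_X/L$.

2. *$i\in D$ and $\sigma_i<t/L$.* By (L3) and Lemma 11, such tasks have total size at most $18Kt/L$ for each $Y$. By (L2), the total is at most $36K\tau_X/L$.

3. *$i\in D$ and $\sigma_i\ge t/L$.* The span passes through an end of $J$, so $\sigma_i<Mt$ by (L1). Hence $i\in D_Y$. Let $Y'$ be the child of $Y$ in the level hierarchy that contains $X$. We claim that $i$ is counted in $\operatorname{err}_Y(Y')$.

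   If $i$ is not exceptional, its span lies in $Y$, is uncut, and overlaps $J\supsetneq Y'$. If $i$ is exceptional, it belongs to $S^+$ and spans $X$. By the minimality of $J$, its span contains $Y'$, and so one of its pieces contains $Y'$. We bought $i$ for this piece. As $i$ fails, the piece overlaps a cell that properly contains $Y'$. This proves the claim.

   By (6) and (L2), these tasks have total size at most $\tau_X/2$.

Since $L\ge100K$, the total shortfall is at most $\tau_X$.

*Admissible borrowed sets.* A span overlaps $J$ exactly if it contains the two atoms at one end of $J$ and does not contain $J$. By (L1), one of these two atoms has $\tau<Mt$, where $t$ is the level of $J$. Lemma 12 therefore gives an admissible set that differs from the ideal $B_J$ by tasks of cost $O(u\log^3N)$. We use this set instead, keeping the empty set at $J_0$.

Let $\Delta$ be the union of all these differences and $R''$. There are at most $N$ inner cells, so $c(\Delta)\le N^2u$. Buy $\Delta$ at every inner cell. Its tasks are then never charged and are credited on their whole spans. The contributions of all other tasks are unchanged. Consequently,
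$$s(X)-s(J_0)\ge p\big((S^+\cup R'')(X)\big)-\tau_X.$$
If $\tau_X>1/2$, the right side is at least $p(S(X))$ by (5). If $\tau_X=1/2$, the required inequality follows because supplies and sizes are integers.

*Cost.* The tasks of $S$ in one chain are bought for their span at the same cell, so these purchases cost $\hat c(S)$ in total. An exceptional task with $m$ cuts is bought at most $m+3$ further times. All remaining purchases therefore cost at most
$$\frac{84C}{K-1}+\frac{3c(D)}{q}+12\delta\,c(D)+N^3u\le\varepsilon^3C\le\varepsilon\,\hat c(S).$$
Here we used $c(D)\le22C$ and $C\le b\,\hat c(S)$. ◀

**Proof of Theorem 7.** Apply Proposition 13 to every inner cell of the plan from Proposition 8. The results fit together because the original cells borrow nothing. No original cell loses supply, and the cost grows by a factor of at most $1+\varepsilon$. ◀

## 4 Algorithmic Results

The purchase at a single cell is a covering problem with a constant number of constraints. We solve it by the method of [10].

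▶ **Lemma 14.** *Consider at most $d$ constraints $\sum_{i\in T}a_{ij}\ge z_j$ with $a_{ij}\ge0$. If they have a solution with $\hat c(T)\le y$, then a solution with $\hat c(T)\le(1+\varepsilon)y$ can be found in polynomial time.*

**Proof.** We may assume that $T$ takes an initial segment of each chain. Guess its $d/\varepsilon$ most expensive segments, or all of them if there are fewer. In the other chains, allow only segments that cost no more than the cheapest guessed one.

Minimize the cost in the linear program with the given constraints and one convexity constraint per chain. An optimal vertex has at most $d$ fractional chains. Give each of them its longest allowed segment. This preserves feasibility and adds at most $\varepsilon y$. ◀

▶ **Proposition 15.** *A feasible nested plan of cost $(1+O(\varepsilon))\mathrm{OPT}$ can be computed in time polynomial in the encoding length and the bound (2).*

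**Proof.** A *state* consists of an interval $J$, budget sequences for its first and last edge, and an admissible set $B_J$.

A *partial plan* for a state consists of a hierarchy of degree at most $d$ on $J$, configurations with admissible borrowed sets, and a budget sequence for each edge of $J$. These data must match the state, and the sequences of neighboring edges must agree on common ancestors. Since every subtree of the search tree is an interval, the sequences then agree globally.

The *requirement* of a partial plan is the least value of $s(J)$ for which (1) meets all reduced demands in $J$. Its *weight* is its cost after rounding each term $\hat c(T_{J'})$ up to an integer.

For every state and every integer $y\le n^3$, we compute a partial plan of cost at most $(1+\varepsilon)y$. Its requirement will be no larger than that of any partial plan of weight at most $y$. If there is no such plan, the entry may stay empty.

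For a single edge $e$, the requirement is $F_\beta(e)$ and the weight is $\beta(e)$. For a longer interval, enumerate all compatible states of $2$ to $d$ children and all splits $y=y_0+y_1+\cdots$. Take the stored plans for the children.

The states of the children determine the cores of all tasks that can be credited at this step. For each child $J'$, the difference $s(J')-s(J)$ in (1) is a constant plus a nonnegative additive function of $T_J$. For a trial value of $s(J)$, meeting the requirements of the children is therefore a problem as in Lemma 14, with cost bound $y_0$.

The algorithm of that lemma succeeds for every trial value that is feasible with cost $y_0$. Binary search thus finds a successful value no larger than the least such trial value. Keeping the best result proves the invariant by induction.

Finally, among the states with $J=E$ and $B_E=\emptyset$, take the least $y$ with requirement at most zero. Rounding adds at most $2n\le2\varepsilon\,\mathrm{OPT}$ to the cost of the plan in Theorem 7. Hence $y\le(1+O(\varepsilon))\mathrm{OPT}$. ◀

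▶ **Theorem 16.** *For every $\varepsilon>0$ there are a constant $g$ and a deterministic algorithm that computes, for any feasible line planning instance on a path, a feasible line plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time*
$$\ell^{\,g}\cdot2^{\,g\,(\log\log 4f_k)^4},$$
*where $\ell$ is the encoding length. This is polynomial if $f_k\le2^{(\log\ell)^{O(1)}}$, and quasi-polynomial for all instances.*

**Proof.** Combine Proposition 15 with Lemmas 6 and 1. Return the cheapest line plan over all guesses of Section 2.1, and rescale $\varepsilon$. ◀

▶ **Corollary 17.** *UFP-cover and offline general caching have polynomial time approximation schemes when the task or page sizes are quasi-polynomially bounded integers. The nonnegative costs are unrestricted.*

**Proof.** UFP-cover is the case in which each line has one frequency of finite cost. General caching reduces to UFP-cover with the same sizes and without loss in the approximation ratio [2]. ◀

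The constant $g$ grows very quickly with $1/\varepsilon$, so the algorithm is not intended for computation. Strong NP-hardness [6] excludes a fully polynomial scheme unless P = NP. We leave open whether a PTAS exists for exponentially large frequencies.
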